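\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)},leftmargin=*}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Nearly Convex Calculus, One Hyperplane at a Time}\\[1ex]
Claude. Autonomous unpublished manuscript
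\end{center}

{\small
\noindent{\bf Abstract.} We give a short proof, from the definitions alone, of the normal cone intersection rule for nearly convex sets due to Nam, Thieu, and Yen. The formula for the point where a segment crosses a hyperplane yields both the near convexity of the intersection and the decomposition of its normals. Neither a separation theorem nor the calculus of relative interiors is used. The same argument proves their theorems on sums, compositions, and coderivatives of nearly convex set-valued mappings under the original assumptions, and it leads to their formula for the relative interior of a graph.\\[1ex]
{\bf Key words.} Nearly convex set, affine section, normal cone, coderivative, relative interior, elementary proof.\\[1ex]
{\bf AMS subject classifications.} 49J52, 49J53, 52A20
}

\section{Introduction}

Many sets that arise in convex analysis fail to be convex only on their relative boundaries. The standard examples are the domains and ranges of maximally monotone operators in $\R^n$, studied by Minty~\cite{Minty} and Rockafellar~\cite{R1970}. Such sets are called \emph{nearly convex}, or \emph{almost convex}. Their calculus was developed by Bauschke, Moffat, and Wang~\cite{bmw} and by Moffat, Moursi, and Wang~\cite{mmw}, and their role in duality was examined by Bo\c{t}, Kassay, and Wanka~\cite{bkw}.

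Nam, Thieu, and Yen~\cite{nty} extended this theory to set-valued mappings and built a calculus of generalized differentiation for them. Its central result, \cite[Theorem~5.1]{nty}, states that two nearly convex sets whose relative interiors meet have a nearly convex intersection, and that the normal cone to the intersection is the sum of the two normal cones. The coderivative and subdifferential rules of~\cite{nty} are derived from this theorem. For later developments based on that paper, see~\cite{hny,ty}.

The proof in~\cite{nty} follows the geometric method used for convex sets in~\cite{mn,cmns}. It imports from~\cite{mmw} the near convexity of intersections and the formula for their relative interiors. It then computes the relative interiors of two auxiliary sets in $\R^{n+1}$, applies a nearly convex version of the proper separation theorem, and rules out a vertical separating hyperplane. Another route is to pass to closures and quote the convex intersection rule \cite[Corollary~23.8.1]{r}; Thieu and Yen~\cite{ty} use a reduction of this kind for optimization problems. That route leaves the convex rule to be proved, and it needs relative interior calculus to show that closure commutes with the intersection.

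In this paper, we regard an intersection as the section of a product by the diagonal, and we impose the equations of the diagonal one at a time. At each step, the new equation either holds on the whole current set or defines a hyperplane with points of the set on both sides. In the second case, the points where segments cross the hyperplane show that the section is nearly convex, and they also determine a multiplier for the equation. This replaces all the tools listed above. We do not even need the line segment principle or the nonemptiness of relative interiors. Moreover, qualification conditions on domains and ranges can be used as they stand. The sum and chain rules therefore no longer depend on the theorems about relative interiors of graphs and values \cite[Theorems~3.6 and~3.9]{nty}.

Our contribution is this proof; we claim no novelty for the statements, and the individual devices are classical. Choosing a multiplier between two families of quotients is the one-dimensional step of the Hahn--Banach theorem; see \cite[Theorem~3.2]{rudin}. It is also a step of Fourier--Motzkin elimination for infinitely many inequalities. The closest earlier argument known to us is that of Basu, Martin, and Ryan~\cite{bmr}, who prove Slater's theorem for convex programs by such elimination. Weitzman~\cite{w} proves the supporting hyperplane theorem by induction. Approximation from a dense convex set subject to finitely many linear equations goes back at least to Yamabe~\cite{y}, and the passage to the diagonal is standard.

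Section~2 collects the definitions. Section~3 treats affine sections and contains the whole argument. Section~4 applies it to graphs, sums, and compositions of set-valued mappings. Section~5 gives the intersection rule (Theorem~\ref{main}) and the coderivative rules. A reader interested only in the intersection rule may skip Section~4.

Our notation is that of finite-dimensional convex analysis; see~\cite{r}. We write $\overline D$ and $\aff D$ for the closure and the affine hull of a set $D$, and $A^T$ for the adjoint of a linear mapping~$A$.

\section{Preliminaries}

We record here the definitions and the two immediate consequences of them on which the proofs rely.

A set $\Omega\subset\R^n$ is \emph{nearly convex} if
\begin{equation}\label{nc}
C\subset\Omega\subset\overline C\quad\text{for some convex set } C\subset\R^n.
\end{equation}
Products and linear images of nearly convex sets are nearly convex, because $\overline{C_1}\times\overline{C_2}=\overline{C_1\times C_2}$ and $A(\overline C)\subset\overline{A(C)}$ for every linear mapping $A$.

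The \emph{relative interior} $\ri D$ of any set $D\subset\R^n$ is its interior in $\aff D$. Hence, if $a\in\ri D$ and $x\in D$, then
\begin{equation}\label{prolong}
a-t(x-a)\in D\quad\text{for all sufficiently small } t>0.
\end{equation}
We call a set $D$ \emph{reversible} if for each $z\in D$ there is $t>0$ with $-tz\in D$. By~\eqref{prolong}, the set $D-a$ is reversible whenever $a\in\ri D$.

The \emph{normal cone} to a nearly convex set $\Omega\subset\R^n$ at $\ox\in\Omega$ is
\[
N(\ox;\Omega)=\{v\in\R^n\mid \la v,x-\ox\ra\le0\ \text{ for all } x\in\Omega\}.
\]
A set-valued mapping $F\colon\R^n\tto\R^p$ is \emph{nearly convex} if its graph $\gph F=\{(x,y)\mid y\in F(x)\}$ is nearly convex. The projections of the graph onto $\R^n$ and $\R^p$ are the \emph{domain} $\dom F$ and the \emph{range} $\rge F$.

\section{Affine Sections of Nearly Convex Sets}

This section describes what happens to a nearly convex set when affine equations are imposed on it. We begin with a single equation.

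\begin{Lemma}\label{one}
Let $C$ and $\Omega$ be as in~\eqref{nc}, let $h\colon\R^n\to\R$ be affine, and put $H=h^{-1}(0)$. Suppose that $h$ either vanishes on $\Omega$ or takes both positive and negative values on $\Omega$. Then:
\begin{enumerate}
\item $\Omega\cap H\subset\overline{C\cap H}$.
\item If $g\colon\R^n\to\R$ is affine and $g\le0$ on $\Omega\cap H$, then $g\le\lambda h$ on $\Omega$ for some $\lambda\in\R$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.} If $h$ vanishes on $\Omega$, both assertions are trivial. Otherwise $h$ takes both signs on $C$, since $\Omega\subset\overline C$. For $x,y\in C$ with $h(x)\ge0>h(y)$, the segment from $x$ to $y$ meets $H$ at
\begin{equation}\label{cross}
z(x,y)=\frac{h(x)\,y-h(y)\,x}{h(x)-h(y)}\in C\cap H.
\end{equation}

(a) Let $x\in\Omega\cap H$ and choose $x_k\in C$ with $x_k\to x$. After passing to a subsequence and replacing $h$ by $-h$ if necessary, we have $h(x_k)\ge0$ for all $k$. Fix $y\in C$ with $h(y)<0$. Then $z(x_k,y)\to x$, because $h(x_k)\to0$.

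(b) For $x,y\in C$ with $h(x)>0>h(y)$, the inequality $g(z(x,y))\le0$ reads $h(x)g(y)\le h(y)g(x)$, that is,
\[
\frac{g(x)}{h(x)}\le\frac{g(y)}{h(y)}.
\]
Both families of quotients are nonempty, so some real number $\lambda$ lies between them. Then $g\le\lambda h$ at every point of $C$ where $h\ne0$. The same inequality holds on $C\cap H$ by assumption, and it extends from $C$ to $\Omega$ by continuity. \qed

\medskip
Reversibility is what allows the lemma to be repeated.

\begin{Theorem}\label{many}
Let $C$ and $\Omega$ be as in~\eqref{nc}, let $h=(h_1,\dots,h_m)\colon\R^n\to\R^m$ be affine, and put $H=h^{-1}(0)$. Suppose that $h(\Omega)$ is reversible. Then:
\begin{enumerate}
\item $C\cap H\subset\Omega\cap H\subset\overline{C\cap H}$, so $\Omega\cap H$ is nearly convex.
\item If $g\colon\R^n\to\R$ is affine and $g\le0$ on $\Omega\cap H$, then $g\le\la w,h\ra$ on $\Omega$ for some $w\in\R^m$.
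\end{enumerate}
\end{Theorem}

\noindent{\bf Proof.} We use induction on $m$. For each $x\in\Omega$ there are $x'\in\Omega$ and $t>0$ with $h(x')=-th(x)$. Thus $h_1$ vanishes on $\Omega$ or takes both signs there, and Lemma~\ref{one} applies to it. This settles the case $m=1$.

Let $m>1$ and $H_1=h_1^{-1}(0)$. By Lemma~\ref{one}(a), the sets $C\cap H_1$ and $\Omega\cap H_1$ satisfy~\eqref{nc}. If $x\in\Omega\cap H_1$, then also $x'\in\Omega\cap H_1$, so the image of $\Omega\cap H_1$ under $(h_2,\dots,h_m)$ is reversible. The induction hypothesis gives (a), and it gives numbers $w_2,\dots,w_m$ such that
\[
g-w_2h_2-\dots-w_mh_m\le0\quad\text{on }\Omega\cap H_1.
\]
Lemma~\ref{one}(b), applied to this affine function, supplies $w_1$. \qed

\medskip
Intersections, sums, and compositions all require two points to agree in some of their coordinates. The following corollary covers these operations together.

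\begin{Corollary}\label{match}
For $i=1,2$, let $\Omega_i\subset\R^{n_i}$ be nearly convex and let $A_i\colon\R^{n_i}\to\R^m$ be linear. Suppose that $\ri A_1(\Omega_1)\cap\ri A_2(\Omega_2)\ne\emptyset$. Then the set
\[
W=\{(z_1,z_2)\in\Omega_1\times\Omega_2\mid A_1z_1=A_2z_2\}
\]
is nearly convex. For $(\oz_1,\oz_2)\in W$, we have $(v_1,v_2)\in N((\oz_1,\oz_2);W)$ if and only if there is $w\in\R^m$ such that
\begin{equation}\label{split}
v_1-A_1^Tw\in N(\oz_1;\Omega_1)\quad\text{and}\quad v_2+A_2^Tw\in N(\oz_2;\Omega_2).
\end{equation}
\end{Corollary}

\noindent{\bf Proof.} Put $\Omega=\Omega_1\times\Omega_2$ and $h(z_1,z_2)=A_1z_1-A_2z_2$, and let $a$ belong to both relative interiors. Given $(z_1,z_2)\in\Omega$, property~\eqref{prolong} provides one $t>0$ and points $z_i'\in\Omega_i$ with $A_iz_i'=a-t(A_iz_i-a)$ for $i=1,2$. Then $h(z_1',z_2')=-th(z_1,z_2)$. Hence Theorem~\ref{many} applies, and $W$ is nearly convex.

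The pair $(v_1,v_2)$ is normal to $W$ at $(\oz_1,\oz_2)$ exactly when $g(z_1,z_2)=\la v_1,z_1-\oz_1\ra+\la v_2,z_2-\oz_2\ra$ is nonpositive on $W$. By Theorem~\ref{many}(b), whose converse is trivial, this holds if and only if $g-\la w,h\ra\le0$ on $\Omega$ for some $w$. Since $A_1\oz_1=A_2\oz_2$, the last inequality reads
\[
\la v_1-A_1^Tw,z_1-\oz_1\ra+\la v_2+A_2^Tw,z_2-\oz_2\ra\le0\quad\text{for all } z_1\in\Omega_1,\ z_2\in\Omega_2.
\]
Setting $z_2=\oz_2$ and then $z_1=\oz_1$ gives~\eqref{split}. Conversely, \eqref{split} gives this inequality by addition. \qed

\medskip
Both conclusions of Lemma~\ref{one} can fail when the hyperplane only touches the set.

\begin{Example}
Let $h(x_1,x_2)=x_2$. The set $\Omega=\{x\in\R^2\mid x_2\ge0\}\setminus\{0\}$ is nearly convex, but $\Omega\cap H$ is a punctured line, which is not. For $\Omega=\{x\in\R^2\mid x_2\ge x_1^2\}$, the function $g(x)=x_1$ vanishes on $\Omega\cap H$, but no $\lambda$ satisfies $x_1\le\lambda x_1^2$ for all $x_1\in\R$.
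\end{Example}

\section{Nearly Convex Graphs, Sums, and Compositions}

In this section, we recover the structural results of~\cite{nty} on set-valued mappings. The first proposition is needed only for the graph formula. For convex sets it is \cite[Theorem~6.4]{r}; compare also \cite[Proposition~3.3]{nty}.

\begin{Proposition}\label{rev}
Let $C$ and $\Omega$ be as in~\eqref{nc}, and let $a\in\Omega$. Then $a\in\ri\Omega$ if and only if $C-a$ is reversible.
\end{Proposition}

\noindent{\bf Proof.} For $b\in\ri\Omega$, Theorem~\ref{many}(a) with $h(x)=x-b$ gives $b\in\overline{C\cap\{b\}}$. Thus $\ri\Omega\subset C$. If $a\in\ri\Omega$ and $x\in C$, then $a-t(x-a)\in\ri\Omega\subset C$ for small $t>0$, because $\ri\Omega$ is open in $\aff\Omega$.

For the converse, assume that $a=0$ and that $C$ is reversible. The linear span $L$ of $C$ is closed, so it contains $\aff\Omega$. The case $L=\{0\}$ is trivial. Otherwise choose a basis $e_1,\dots,e_d$ of $L$ in $C$. By reversibility and convexity, $C$ contains all the points $\pm\varepsilon e_j$ for some $\varepsilon>0$. Their convex hull is a neighborhood of $0$ in $L$ contained in $\Omega$. \qed

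\medskip
The next theorem combines \cite[Theorems~3.6 and~3.9]{nty}. The convex case of the formula is due to Rockafellar \cite[Theorem~6.8]{r}.

\begin{Theorem}\label{graph}
Let $F\colon\R^n\tto\R^p$ be nearly convex. Then:
\begin{enumerate}
\item For every $\ox\in\ri(\dom F)$, the set $F(\ox)$ is nearly convex and $\ri F(\ox)\ne\emptyset$.
\item $\ri(\gph F)=\{(x,y)\mid x\in\ri(\dom F),\ y\in\ri F(x)\}$.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof.} Choose a convex set $C$ with $C\subset\gph F\subset\overline C$. Let $D$ be its projection onto $\R^n$, so that $D\subset\dom F\subset\overline D$, and put $C_x=\{y\mid(x,y)\in C\}$.

(a) Theorem~\ref{many}(a) with $h(x,y)=x-\ox$ gives
\begin{equation}\label{fiber}
C_{\ox}\subset F(\ox)\subset\overline{C_{\ox}}\quad\text{for every }\ox\in\ri(\dom F).
\end{equation}
Thus $F(\ox)$ is nearly convex and $C_{\ox}\neq\emptyset$. A simplex of maximal dimension in $C_{\ox}$ has the same affine hull as $F(\ox)$, so its barycenter lies in $\ri F(\ox)$.

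(b) Both sides are subsets of $\gph F$. After a translation, it suffices to test the point $(0,0)\in\gph F$. By Proposition~\ref{rev} and~\eqref{fiber}, we must show that $C$ is reversible if and only if $D$ and $C_0$ are. The ``only if'' part is immediate. For the other part, take $(x,y)\in C$. Since $D$ is reversible, $(-tx,y')\in C$ for some $t>0$ and some $y'$. Convexity gives $(ty+y')/(1+t)\in C_0$, and hence $-s(ty+y')\in C_0$ for some $s>0$. Therefore $C$ contains
\[
\frac{s}{1+s}\,(-tx,y')+\frac1{1+s}\,\big(0,-s(ty+y')\big)=-\frac{st}{1+s}\,(x,y),
\]
as required. \qed

\medskip
Sums and compositions are defined by $(F_1+F_2)(x)=F_1(x)+F_2(x)$ and $(G\circ F)(x)=\bigcup_{y\in F(x)}G(y)$. Their near convexity, established in \cite[Theorems~4.2 and~4.6]{nty}, follows from Corollary~\ref{match} alone.

\begin{Theorem}\label{ops}
Let $F,F_1,F_2\colon\R^n\tto\R^p$ and $G\colon\R^p\tto\R^q$ be nearly convex.
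\begin{enumerate}
\item The sum $F_1+F_2$ is nearly convex if
\begin{equation}\label{qs}
\ri(\dom F_1)\cap\ri(\dom F_2)\ne\emptyset.
\end{equation}
\item The composition $G\circ F$ is nearly convex if
\begin{equation}\label{qc}
\ri(\rge F)\cap\ri(\dom G)\ne\emptyset.
\end{equation}
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof.} (a) Apply Corollary~\ref{match} with $\Omega_i=\gph F_i$ and $A_i(x,y)=x$. The set
\begin{equation}\label{Ws}
W=\big\{((x,y_1),(x,y_2))\ \big|\ y_1\in F_1(x),\ y_2\in F_2(x)\big\}
\end{equation}
is nearly convex, and $\gph(F_1+F_2)$ is its image under the linear mapping $((x_1,y_1),(x_2,y_2))\mapsto(x_1,y_1+y_2)$.

(b) Take $\Omega_1=\gph F$, $\Omega_2=\gph G$, $A_1(x,y)=y$, and $A_2(y,z)=y$. The set
\begin{equation}\label{Wc}
W=\big\{((x,y),(y,z))\ \big|\ y\in F(x),\ z\in G(y)\big\}
\end{equation}
is nearly convex, and $\gph(G\circ F)$ is its projection onto the variables $(x,z)$. \qed

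\section{Normal Cones and Coderivatives under Near Convexity}

We now read off the rules of generalized differentiation from~\eqref{split}. The first is the intersection rule \cite[Theorem~5.1]{nty}.

\begin{Theorem}\label{main}
If $\Omega_1,\Omega_2\subset\R^n$ are nearly convex and $\ri\Omega_1\cap\ri\Omega_2\ne\emptyset$, then $\Omega_1\cap\Omega_2$ is nearly convex, and at each of its points $\ox$ we have
\[
N(\ox;\Omega_1\cap\Omega_2)=N(\ox;\Omega_1)+N(\ox;\Omega_2).
\]
\end{Theorem}

\noindent{\bf Proof.} Let $A_1$ and $A_2$ be the identity in Corollary~\ref{match}. Then $W=\{(x,x)\mid x\in\Omega_1\cap\Omega_2\}$ is nearly convex, and so is its projection $\Omega_1\cap\Omega_2$. A vector $v$ belongs to $N(\ox;\Omega_1\cap\Omega_2)$ exactly when $(v,0)\in N((\ox,\ox);W)$. By~\eqref{split}, this means that $v-w\in N(\ox;\Omega_1)$ and $w\in N(\ox;\Omega_2)$ for some $w$. \qed

\medskip
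Since $\aff(\Omega_1\cap\Omega_2)\subset\aff\Omega_1\cap\aff\Omega_2$, we have $\ri\Omega_1\cap\ri\Omega_2\subset\ri(\Omega_1\cap\Omega_2)$. Theorem~\ref{main} therefore extends by induction to finitely many nearly convex sets with a common relative interior point. Applied to graphs, it gives \cite[Theorems~4.9 and~5.9]{nty} on intersections of mappings.

For a nearly convex mapping $F\colon\R^n\tto\R^p$ and $(\ox,\oy)\in\gph F$, the \emph{coderivative} is given by
\[
D^*F(\ox,\oy)(v)=\{u\in\R^n\mid(u,-v)\in N((\ox,\oy);\gph F)\},\quad v\in\R^p.
\]
The sum and chain rules \cite[Theorems~5.2 and~5.6]{nty} are two further instances of~\eqref{split}.

\begin{Theorem}\label{cod}
Let $F,F_1,F_2\colon\R^n\tto\R^p$ and $G\colon\R^p\tto\R^q$ be nearly convex.
\begin{enumerate}
\item Under~\eqref{qs}, for all $\oy_1\in F_1(\ox)$, $\oy_2\in F_2(\ox)$, and $v\in\R^p$,
\[
D^*(F_1+F_2)(\ox,\oy_1+\oy_2)(v)=D^*F_1(\ox,\oy_1)(v)+D^*F_2(\ox,\oy_2)(v).
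\]
\item Under~\eqref{qc}, for all $\oy\in F(\ox)$, $\oz\in G(\oy)$, and $v\in\R^q$,
\[
D^*(G\circ F)(\ox,\oz)(v)=\big(D^*F(\ox,\oy)\circ D^*G(\oy,\oz)\big)(v).
\]
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof.} (a) A vector $u$ belongs to the left-hand side exactly when $((u,-v),(0,-v))$ is normal to the set~\eqref{Ws} at $((\ox,\oy_1),(\ox,\oy_2))$. By Corollary~\ref{match}, this holds if and only if, for some $w\in\R^n$,
\[
(u-w,-v)\in N((\ox,\oy_1);\gph F_1)\quad\text{and}\quad(w,-v)\in N((\ox,\oy_2);\gph F_2).
\]
These inclusions say that $u-w\in D^*F_1(\ox,\oy_1)(v)$ and $w\in D^*F_2(\ox,\oy_2)(v)$.

(b) A vector $u$ belongs to the left-hand side exactly when $((u,0),(0,-v))$ is normal to the set~\eqref{Wc} at $((\ox,\oy),(\oy,\oz))$. By Corollary~\ref{match}, this holds if and only if, for some $w\in\R^p$,
\[
(u,-w)\in N((\ox,\oy);\gph F)\quad\text{and}\quad(w,-v)\in N((\oy,\oz);\gph G).
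\]
These inclusions say that $u\in D^*F(\ox,\oy)(w)$ and $w\in D^*G(\oy,\oz)(v)$. \qed

\medskip
Finally, consider a function $f\colon\R^n\to(-\infty,\infty]$ and put $\dom f=\{x\mid f(x)<\infty\}$. The function is \emph{nearly convex} if the mapping $E_f(x)=\{\lambda\in\R\mid\lambda\ge f(x)\}$ is. Its \emph{subdifferential} at $\ox\in\dom f$ is
\[
\partial f(\ox)=\{u\mid\la u,x-\ox\ra\le f(x)-f(\ox)\ \text{ for all } x\in\R^n\}=D^*E_f(\ox,f(\ox))(1).
\]
We close with the sum rule for functions \cite[Corollaries~4.3 and~5.5]{nty}.

\begin{Corollary}
Let $f_1,\dots,f_m\colon\R^n\to(-\infty,\infty]$ be nearly convex, and assume that $\bigcap_{i=1}^m\ri(\dom f_i)\ne\emptyset$. Then $f=f_1+\dots+f_m$ is nearly convex, and
\[
\partial f(\ox)=\partial f_1(\ox)+\dots+\partial f_m(\ox)\quad\text{for every }\ox\in\dom f.
\]
\end{Corollary}

\noindent{\bf Proof.} We have $\dom E_{f_i}=\dom f_i$ and $E_{f_1}+E_{f_2}=E_{f_1+f_2}$. For $m=2$, apply Theorems~\ref{ops}(a) and~\ref{cod}(a) with $F_i=E_{f_i}$, $\oy_i=f_i(\ox)$, and $v=1$. The general case follows by induction, since $\ri(\dom f_1)\cap\ri(\dom f_2)\subset\ri(\dom(f_1+f_2))$. \qed

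\end{document}
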